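# A short proof of the asymptotic theorems for the composition of two resolvents

Claude

*Autonomous unpublished manuscript*

## Abstract

The theorems of Bauschke, Combettes, and Reich on alternating the resolvents of two maximal monotone operators in a real Hilbert space are given short proofs. So is their refinement for two proper lower semicontinuous convex functions whose quadratically coupled sum is bounded below. All estimates along the orbit come from one identity, obtained by expanding two squares. The solution of the dual minimization problem is constructed as in the projection theorem, whether or not the primal infimum is attained. No duality theorem, subdifferential sum rule, or fixed point theorem is used.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 49N15, 90C25.

**Keywords:** Alternating minimization, duality, Hilbert space, monotone operator, proximity operator, resolvent.

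## 1 Introduction

We work in a real Hilbert space $\mathcal H$, whose inner product and norm are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$. Fix $\gamma\in\,]0,+\infty[$ and maximal monotone operators $A,B\colon\mathcal H\to2^{\mathcal H}$, and put $R(x,y)=(y,x)$. Bauschke, Combettes, and Reich [7] related the problem

$$\text{find }(x,y)\in\mathcal H^2\text{ such that }(0,0)\in\big(\mathrm{Id}-R+\gamma(A\times B)\big)(x,y)\tag{1}$$

and its dual to the limiting behavior of the iteration

$$x_0\in\mathcal H,\qquad y_n=J_{\gamma B}x_n,\qquad x_{n+1}=J_{\gamma A}y_n\qquad(n\in\mathbb N=\{0,1,\dots\}),\tag{2}$$

where $J_A=(\mathrm{Id}+A)^{-1}$. Their main result comes in two forms. In the operator form [7, Theorems 3.3 and 3.5], if (1) is solvable, then $(x_n,y_n)$ converges weakly to a solution and the differences of consecutive iterates converge strongly to the dual solution. Otherwise, the norms of the iterates tend to infinity. In the variational form [7, Theorem 4.6], $A$ and $B$ are the subdifferentials of proper lower semicontinuous convex functions $f$ and $g$, and

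$$\Phi(x,y)=f(x)+g(y)+\frac1{2\gamma}\|x-y\|^2\tag{3}$$

is bounded below. The values of $\Phi$ and the differences then converge even if $\Phi$ has no minimizer.

Our aim is to prove both forms by more elementary means. The proofs in [7] draw on the Attouch–Théra duality principle [3], the Fenchel–Rockafellar theorem, Moreau's decomposition, subdifferential calculus, and convergence theorems for nonexpansive and strongly nonexpansive operators [8, 15]. Moreover, the variational form is built on the operator form. Here the two forms are proved independently, from two short lemmas and the textbook statements in Fact 2.1.

The main saving concerns duality. Convexity alone produces a vector $w$ such that

$$(\forall(x,y)\in\mathcal H^2)\qquad\Phi(x,y)\geq\inf\Phi+\frac1{2\gamma}\|y-x-w\|^2.$$

This inequality forces the differences to converge to $w$ and, once the square is expanded, it says that $w/\gamma$ solves the dual problem. The telescoping sums and Opial's cluster point argument, which the earlier proofs also use, are retained. Remarks 3.4 and 4.3 say what is borrowed and what is removed.

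Section 2 collects the tools. Operators are treated in section 3 and functions in section 4.

## 2 Auxiliary results

For $M\colon\mathcal H\to2^{\mathcal H}$, let $\operatorname{gr}M$ be its graph and set $\widetilde M\colon u\mapsto-M^{-1}(-u)$. The proper lower semicontinuous convex functions $\mathcal H\to\,]-\infty,+\infty]$ form the class $\Gamma_0(\mathcal H)$. We write $f^*$ for the conjugate of $f$, $\square$ for inf-convolution, $f^\vee=f\circ(-\mathrm{Id})$, and ${}^\gamma\!f=f\,\square\,\big(\|\cdot\|^2/(2\gamma)\big)$. A *weak cluster point* of a sequence is the weak limit of one of its subsequences.

**Fact 2.1** (See [6], and [13, 14] for the last two items.)

- (i) *A bounded sequence in a Hilbert space has a weak cluster point.*
- (ii) *A lower semicontinuous convex function on a Hilbert space is weakly lower semicontinuous.*
- (iii) *The resolvent of a maximal monotone operator is single-valued, everywhere defined, and nonexpansive.*
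- (iv) *If $f\in\Gamma_0(\mathcal H)$ and $z\in\mathcal H$, then $f+\frac12\|\cdot-z\|^2$ has exactly one minimizer $p=\operatorname{prox}_fz$, and $\langle p-x\mid z-p\rangle\geq f(p)-f(x)$ for every $x\in\mathcal H$.*

With any two sequences $(x_n)_{n\in\mathbb N}$ and $(y_n)_{n\in\mathbb N}$ in $\mathcal H$ we associate the differences

$$a_n=y_n-x_{n+1}\quad\text{and}\quad b_n=y_n-x_n.\tag{4}$$

**Lemma 2.2** *Let $(x,y,x')\in\mathcal H^3$, and set $a=y-x'$ and $b=y-x$. Then, for every $n\in\mathbb N$,*

$$\begin{aligned}\|x_n-x\|^2-\|x_{n+1}-x'\|^2={}&\|a_n-a\|^2+\|b_n-b\|^2\\&+2\langle x_{n+1}-x'\mid a_n-a\rangle+2\langle y_n-y\mid b-b_n\rangle.\end{aligned}\tag{5}$$

*Proof.* Take squared norms in $x_n-x=(y_n-y)+(b-b_n)$ and in $y_n-y=(x_{n+1}-x')+(a_n-a)$, and add. $\square$

**Lemma 2.3** (Opial [15]) *Let $(x_n)_{n\in\mathbb N}$ be bounded, and suppose that $(\|x_n-p\|)_{n\in\mathbb N}$ converges for each of its weak cluster points $p$. Then $(x_n)_{n\in\mathbb N}$ converges weakly.*

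*Proof.* If $p$ and $q$ are weak cluster points, then $2\langle x_n\mid p-q\rangle=\|x_n-q\|^2-\|x_n-p\|^2+\|p\|^2-\|q\|^2$ converges. Hence $\langle p\mid p-q\rangle=\langle q\mid p-q\rangle$, that is, $p=q$. Now apply Fact 2.1(i). $\square$

## 3 Two resolvents

In this section $A$ and $B$ are maximal monotone, $S$ is the solution set of (1), and the sequences are generated by (2).

### 3.1 Primal and dual solutions

Written in components, (1) reads

$$(x,y)\in S\quad\Leftrightarrow\quad y-x\in\gamma Ax\ \text{ and }\ x-y\in\gamma By.\tag{6}$$

The dual solution is expressed in [7] through the sets

$$U=J_{(A^{-1}+\widetilde B)/\gamma}(0)\quad\text{and}\quad V=J_{(\widetilde A+B^{-1})/\gamma}(0).$$

When these are singletons, their elements are denoted by $u^*$ and $v^*$.

**Proposition 3.1** $U=-V=\{(y-x)/\gamma\mid(x,y)\in S\}$.

*Proof.* Each of the statements $u\in U$ and $-u\in V$ means that $0\in\gamma u+A^{-1}u-B^{-1}(-u)$. This holds exactly when $\gamma u=y-x$ for some $x$ and $y$ with $u\in Ax$ and $-u\in By$. Compare with (6). $\square$

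### 3.2 Convergence

In the notation (4), the iteration (2) becomes

$$a_n\in\gamma Ax_{n+1}\quad\text{and}\quad-b_n\in\gamma By_n.\tag{7}$$

**Lemma 3.2** *Suppose that $a_n\to w$ and $b_n\to w$, and let $p$ be a weak cluster point of $(x_n)_{n\in\mathbb N}$. Then $(p,p+w)\in S$.*

*Proof.* Let $x_{k_n}\rightharpoonup p$, with $k_n\geq1$. For every $(z,z^*)\in\operatorname{gr}(\gamma A)$, (7) gives

$$0\leq\langle x_{k_n}-z\mid a_{k_n-1}-z^*\rangle\to\langle p-z\mid w-z^*\rangle.$$

By maximality, $w\in\gamma Ap$. Since $y_{k_n}=x_{k_n}+b_{k_n}\rightharpoonup p+w$, the same argument gives $-w\in\gamma B(p+w)$. $\square$

**Theorem 3.3** ([7, Theorem 3.3]) *Suppose that $S\neq\varnothing$. Then:*

- (i) *$(x_n,y_n)$ converges weakly to an element of $S$.*
- (ii) *Each $(\bar x,\bar y)\in S$ satisfies*
$$\sum_{n\in\mathbb N}\Big(\|(x_n-y_n)-(\bar x-\bar y)\|^2+\|(x_{n+1}-y_n)-(\bar x-\bar y)\|^2\Big)\leq\|x_0-\bar x\|^2.$$
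- (iii) *The vectors $u^*$ and $v^*$ are well defined, and $(y_n-x_n,\,x_{n+1}-y_n)\to\gamma(u^*,v^*)$ strongly.*

*Proof.* Take $(\bar x,\bar y)\in S$, set $w=\bar y-\bar x$, and apply (5) to $(\bar x,\bar y,\bar x)$. By (6), (7), and monotonicity, both inner products are nonnegative. Thus

$$\|a_n-w\|^2+\|b_n-w\|^2\leq\|x_n-\bar x\|^2-\|x_{n+1}-\bar x\|^2.\tag{8}$$

(ii): Sum (8) over $n$.

(iii): By (ii), $a_n\to w$ and $b_n\to w$. In particular, $w$ does not depend on the chosen solution. Proposition 3.1 therefore gives $U=\{w/\gamma\}$ and $V=\{-w/\gamma\}$.

(i): By (8), $(x_n)_{n\in\mathbb N}$ is bounded. If $p$ is one of its weak cluster points, then $(p,p+w)\in S$ by Lemma 3.2, so $(\|x_n-p\|)_{n\in\mathbb N}$ is nonincreasing by (8). Lemma 2.3 yields $x_n\rightharpoonup p$ for such a point $p$, and then $y_n=x_n+b_n\rightharpoonup p+w$. $\square$

**Remark 3.4** We compare this argument with earlier ones.

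- (i) Inequality (8) is [7, (34)], and Lemma 3.2 is the familiar weak–strong closedness of maximal monotone graphs [6]. According to [7, Remark 3.4], item (i) was obtained by Mercier [12], and items (i) and (ii) also follow from the theory of averaged operators [9]. We claim no new idea for these two items.
- (ii) The simplification lies in identifying the limit. In [7] this rests on a seven-part proposition, which applies Attouch–Théra duality both in $\mathcal H^2$ and to a Yosida regularization. Here Proposition 3.1 suffices, because the uniqueness of the dual solution is just the uniqueness of a limit.

The same identity settles the case without solutions, if the orbit is compared with its own shifts. Such comparisons are classical in the study of asymptotic regularity; see [2, 4, 16].

**Theorem 3.5** ([7, Theorem 3.5]) *If $S=\varnothing$, then $\|x_n\|\to+\infty$ and $\|y_n\|\to+\infty$.*

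*Proof.* Set $c_n=(a_n,b_n)\in\mathcal H^2$. Apply (5) to $(x_{n+k},y_{n+k},x_{n+k+1})$. The inner products are nonnegative by (7), and summation gives

$$(\forall k\in\mathbb N)\qquad\sum_{n\in\mathbb N}\|c_n-c_{n+k}\|^2\leq\|x_0-x_k\|^2.\tag{9}$$

In particular, $c_{n+1}-c_n\to0$.

Suppose that some subsequence $(x_{k_j})_{j\in\mathbb N}$ is bounded. The term $n=0$ of (9) shows that $(c_{k_j})_{j\in\mathbb N}$ is bounded, so we may assume that $c_{k_j}\rightharpoonup c=(a,b)$. Then $c_{n+k_j}\rightharpoonup c$ for each fixed $n$. Applying Fact 2.1(ii) to the partial sums in (9), we get

$$\sum_{n\in\mathbb N}\|c_n-c\|^2\leq\sup_{j\in\mathbb N}\|x_0-x_{k_j}\|^2<+\infty.$$

Hence $x_{n+1}-x_n=b_n-a_n\to b-a$, and so $x_n/n\to b-a$. The bounded subsequence forces $a=b$. Fact 2.1(i) and Lemma 3.2 now produce a point of $S$, a contradiction.

Thus $\|x_n\|\to+\infty$. By Fact 2.1(iii), $\|y_n-y_0\|\geq\|x_{n+1}-x_1\|\to+\infty$ as well. $\square$

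## 4 Two proximity operators

This section does not use section 3. Let $f,g\in\Gamma_0(\mathcal H)$, define $\Phi$ by (3), and assume that

$$\varphi=\inf\Phi(\mathcal H^2)\in\mathbb R.$$

The dual objective is

$$\Psi\colon z\mapsto f^*(z)+g^*(-z)+\frac\gamma2\|z\|^2.$$

### 4.1 Primal and dual minimization

**Proposition 4.1** *There exists $w\in\mathcal H$ such that*

$$(\forall(x,y)\in\mathcal H^2)\qquad\|y-x-w\|^2\leq2\gamma\big(\Phi(x,y)-\varphi\big).\tag{10}$$

*Moreover, $w^*=w/\gamma$ is the only minimizer of $\Psi$, $\Psi(w^*)=-\varphi$, and*

$$w^*=\operatorname{prox}_{(f^*+g^{*\vee})/\gamma}(0)=-\frac1\gamma\operatorname{prox}_{\gamma(f\square g^\vee)^{**}}(0).\tag{11}$$

*Proof.* Choose $(p_n,q_n)\in\operatorname{dom}\Phi$ with $\Phi(p_n,q_n)\to\varphi$, and set $d_n=q_n-p_n$. Let $(x,y)\in\operatorname{dom}\Phi$ and $t\in\,]0,1[$. Evaluate $\Phi$ at $(1-t)(p_n,q_n)+t(x,y)$. Using the convexity of $f$ and $g$ and expanding the square, we find

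$$\varphi\leq(1-t)\Phi(p_n,q_n)+t\,\Phi(x,y)-\frac{t(1-t)}{2\gamma}\|y-x-d_n\|^2.\tag{12}$$

The choice $t=1/2$, $(x,y)=(p_m,q_m)$ shows that $(d_n)_{n\in\mathbb N}$ is a Cauchy sequence. Call its limit $w$. In (12), let $n\to+\infty$, subtract $\varphi$, divide by $t$, and let $t\downarrow0$. This gives (10), which is trivial outside $\operatorname{dom}\Phi$.

By the definition of the conjugates,

$$\Psi(z)=\sup_{(x,y)\in\mathcal H^2}\Big(\frac1{2\gamma}\|y-x-\gamma z\|^2-\Phi(x,y)\Big).\tag{13}$$

Thus (10) says that $\Psi(w^*)\leq-\varphi$. On the other hand, inserting $(p_n,q_n)$ in (13) and passing to the limit gives $\Psi(z)\geq\frac\gamma2\|z-w^*\|^2-\varphi$ for every $z$. Hence $\Psi(w^*)=-\varphi$, and $\Psi$ has no other minimizer. In particular, $f^*+g^{*\vee}\in\Gamma_0(\mathcal H)$ and the first equality in (11) holds.

For the second, put $h=(f\square g^\vee)^{**}$. Since $(f\square g^\vee)(s)=\inf_{x-y=s}\big(f(x)+g(y)\big)$, we have $(f\square g^\vee)^*=f^*+g^{*\vee}$. Therefore $h(s)\geq\langle s\mid w^*\rangle-f^*(w^*)-g^*(-w^*)$, that is,

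$$(\forall s\in\mathcal H)\qquad h(s)+\frac1{2\gamma}\|s\|^2\geq\varphi+\frac1{2\gamma}\|s+w\|^2.$$

The left side is lower semicontinuous. Because $h\leq f\square g^\vee$, it is at most $\Phi(p_n,q_n)$ at $s=-d_n$, hence at most $\varphi$ at $s=-w$. Consequently $h\in\Gamma_0(\mathcal H)$ and $\operatorname{prox}_{\gamma h}(0)=-w$. $\square$

### 4.2 Convergence

**Theorem 4.2** ([7, Theorem 4.6]) *Let $f,g\in\Gamma_0(\mathcal H)$ be such that $\varphi\in\mathbb R$, let $x_0\in\mathcal H$, and set*

$$y_n=\operatorname{prox}_{\gamma g}x_n,\qquad x_{n+1}=\operatorname{prox}_{\gamma f}y_n\qquad(n\in\mathbb N).$$

*Then:*

- (i) *$\Phi(x_{n+1},y_{n+1})\leq\Phi(x_{n+1},y_n)\leq\Phi(x_n,y_n)$ for every $n\in\mathbb N$.*
- (ii) *$\Phi(x_{n+1},y_n)\to\varphi$ and $\Phi(x_n,y_n)\to\varphi$.*
- (iii) *Both $(y_n-x_n)/\gamma$ and $(y_n-x_{n+1})/\gamma$ tend strongly to the only minimizer $w^*$ of $\Psi$, which is given by (11).*
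- (iv) *If $\operatorname{Argmin}\Phi\neq\varnothing$, then $x_n\rightharpoonup\bar x\in\operatorname{Argmin}(f+{}^\gamma g)$ and $y_n\rightharpoonup\bar y\in\operatorname{Argmin}({}^\gamma\!f+g)$, where:*
  - (a) $\bar y=\operatorname{prox}_{\gamma g}\bar x$.
  - (b) $\sum_{n\geq0}\|(x_n-y_n)-(\bar x-\bar y)\|^2<+\infty$ *and* $\sum_{n\geq0}\|(x_{n+1}-y_n)-(\bar x-\bar y)\|^2<+\infty$.
  - (c) $\Phi(\bar x,\bar y)=\varphi$.
  - (d) $\bar y-\bar x=\gamma w^*$.
  - (e) $\sum_{n\geq0}\big(\Phi(x_{n+1},y_n)-\varphi\big)<+\infty$ *and* $\sum_{n\geq1}\big(\Phi(x_n,y_n)-\varphi\big)<+\infty$.
- (v) *If $\operatorname{Argmin}\Phi=\varnothing$, then $\|x_n\|$ and $\|y_n\|$ tend to $+\infty$.*

In [7] the last series in (e) starts at $n=0$. That term is finite exactly when $x_0\in\operatorname{dom}f$, so it can be included in that case and must be omitted otherwise.

*Proof.* (i): The point $x_{n+1}$ minimizes $\Phi(\cdot,y_n)$, and $y_{n+1}$ minimizes $\Phi(x_{n+1},\cdot)$.

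(ii): Take $(x,y)\in\operatorname{dom}\Phi$, set $d=y-x$, and apply (5) to $(x,y,x)$. By Fact 2.1(iv),

$$\langle x_{n+1}-x\mid a_n\rangle+\langle y_n-y\mid-b_n\rangle\geq\gamma\big(f(x_{n+1})+g(y_n)-f(x)-g(y)\big).$$

The remaining parts of the two inner product terms in (5) add up to $2\langle a_n-d\mid d\rangle$, and $\|a_n-d\|^2+2\langle a_n-d\mid d\rangle=\|a_n\|^2-\|d\|^2$. Discarding $\|b_n-d\|^2$, we obtain

$$2\gamma\big(\Phi(x_{n+1},y_n)-\Phi(x,y)\big)\leq\|x_n-x\|^2-\|x_{n+1}-x\|^2.\tag{14}$$

Summing over $0\leq n<N$ and using (i) gives

$$\varphi\leq\Phi(x_N,y_N)\leq\Phi(x_N,y_{N-1})\leq\Phi(x,y)+\frac{\|x_0-x\|^2}{2\gamma N}.$$

Let $N\to+\infty$, and then take the infimum over $(x,y)$.

(iii): Apply (10) at $(x_n,y_n)$ and at $(x_{n+1},y_n)$, and use (ii).

(v): If $x_{k_n}\rightharpoonup p$, then $y_{k_n}\rightharpoonup p+w$ by (iii). So (ii) and Fact 2.1(ii) show that

$$(p,p+w)\in\operatorname{Argmin}\Phi\quad\text{for every weak cluster point $p$ of }(x_n)_{n\in\mathbb N}.\tag{15}$$

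If $\operatorname{Argmin}\Phi=\varnothing$, Fact 2.1(i) therefore gives $\|x_n\|\to+\infty$, and (iii) gives $\|y_n\|\to+\infty$.

(iv): For every $(x,y)\in\operatorname{Argmin}\Phi$, (14) shows that $(\|x_n-x\|)_{n\in\mathbb N}$ is nonincreasing and that the first series in (e) converges. The second then converges by (i). By Lemma 2.3, (15), and (iii), $(x_n,y_n)$ converges weakly to a minimizer $(\bar x,\bar y)$ of $\Phi$ with $\bar y-\bar x=w$. This proves (c) and (d), and (b) follows from (e) and (10).

Next, $\bar y$ minimizes $\Phi(\bar x,\cdot)$, which is (a). Finally, $\bar x$ minimizes $\inf_y\Phi(\cdot,y)=f+{}^\gamma g$, and $\bar y$ minimizes $\inf_x\Phi(x,\cdot)={}^\gamma\!f+g$. $\square$

**Remark 4.3** We close with the sources of this proof and a comparison with others.

- (i) As reported in [7, Remark 4.7], Acker and Prestel [1] proved items (i), (ii), and (v), the weak convergence in (iv), and the strong convergence of $(y_n-x_n)_{n\in\mathbb N}$. The dual description of the limit and the remaining assertions are due to [7]. We know [1] and [12] only through [7].
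- (ii) Inequality (10) appears in [7, (53)], where it is deduced from the Fenchel–Rockafellar theorem. We reverse this implication. The argument based on (12) is the classical one for projecting onto a closed convex set, and (13) turns its conclusion into dual attainment, dual uniqueness, and the absence of a duality gap.
- (iii) Inequality (14) is a weakened form of [7, (63)], obtained there from a separate five-point identity, and its use in proving (ii) follows [7]. Here (8), (9), and (14) all come from substitutions in (5). In addition, (10) makes (b) a consequence of (e). The variational theorem thus needs neither the operator theorem nor the maximal monotonicity of subdifferentials.
- (iv) The other direct treatments known to us cover only part of Theorem 4.2. Banert [5] and Ariza-Ruiz, López-Acedo, and Nicolae [2] obtain primal statements in Hadamard spaces. Kopecká and Reich [11] treat two projectors. Combettes's elementary analysis of the proximal gradient method [10, Théorème 3.3] applies to $f+{}^\gamma g$, but it is written in finite dimension and assumes that a minimizer exists. That route also needs the differentiability of ${}^\gamma g$, the descent lemma, and the Baillon–Haddad theorem. Item (iii) without a minimizer, which is what yields von Neumann's alternating projection theorem in [7, Corollary 4.9], requires no separate argument here.
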